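\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\aut}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tr}{\mathcal{R}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\val}{\mathcal{L}_{\aut}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dist}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\unit}{\mathbf{1}_0}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\LimAvg}{\textsc{LimAvg}}
\newcommand{\EXP}{\textsc{ExpTime}}
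\newcommand{\NEXP}{\textsc{NExpTime}}
\newcommand{\Para}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\para}[1]{\smallskip\noindent\emph{#1.}}

\title{Non-deterministic limit-average automata evaluated over\\ Markov decision processes and turn-based stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Michaliszyn and Otop showed that the expected value and the distribution of a non-deterministic limit-average (limsup) automaton can be approximated in exponential time when the input word comes from a Markov chain. We extend their theorem to words generated under control. The non-determinism is still resolved with knowledge of the entire word.

For a Markov decision process $\G$ whose controller minimises the value of an automaton $\aut$, we approximate the optimal expected value and distribution within $\eps$ in time $(|\G|/\eps)^{\poly(|\aut|)}$. We show that these problems are \EXP-complete. For turn-based stochastic games, we reduce both problems in the same time to one ordinary stochastic mean-payoff game. This puts them in $\NEXP\cap\mathrm{co}\NEXP$, and in \EXP{} by a recently announced quasi-polynomial algorithm for stochastic mean-payoff games. No ergodicity or ambiguity assumption is needed.
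\end{abstract}

\section{Introduction}

A limit-average automaton assigns a cost to an infinite word. Each run costs the upper limit of the averages of its weights, and the word costs the infimum over its runs~\cite{CDH}. Non-determinism strictly increases the expressive power of these automata, because the cheapest run may depend on letters arbitrarily far in the future.

\para{The case of Markov chains}
If the word is random, then so is its cost. Michaliszyn and Otop~\cite{MO} proved that over Markov chains the expected cost can be transcendental and cannot be computed exactly. Their main theorem states that the expected value and the distribution can be approximated in time exponential in the automaton and polynomial in the chain and in $1/\eps$. They also proved a \textsc{PSpace} lower bound.

\para{Adding control}
A Markov chain describes a system in which all decisions have been made. If some are left to a controller, the model is a Markov decision process (MDP). If others are left to an adversary, it is a stochastic game. For a deterministic automaton one can solve the product of the model and the automaton. For a non-deterministic one this gives wrong answers. For instance, an automaton that pays $1$ for each wrong guess of the next letter has value $0$ on all words, whereas a player who has to guess fair coin tosses pays $\frac12$.

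\para{The obstacles}
The algorithm of~\cite{MO} rests on two properties of Markov chains. Words that allow runs to resynchronise occur at a known rate, which bounds the look-ahead that matters. Moreover, the law of a long block is determined by the laws of its halves, which permits repeated squaring. Both properties fail under control. A player may avoid resynchronisation for as long as he wishes, and may react at each step to the costs accumulated by all the runs.

\paragraph*{Our contributions}
We consider an arbitrary non-deterministic limit-average automaton $\aut$ and a finite turn-based stochastic arena $\G$ with perfect information. Player Min minimises the value of the generated word and player Max maximises it.
\begin{itemize}
\item For MDPs controlled by Min, we approximate the optimal expected value and distribution in time $(|\G|/\eps)^{\poly(|\aut|)}$ (Theorem~\ref{th:main}). This is exponential in the input and polynomial in $|\G|$ and $1/\eps$ for each fixed automaton. The degree depends on the automaton, as it does in~\cite{MO}, where matrices with entries on a grid of mesh below $\eps$ are enumerated. The approximation theorem of~\cite{MO} is the case of one action per state.

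\item We show that approximation over these MDPs is \EXP-hard, even when the value is promised to be $0$ or $1$ (Theorem~\ref{th:hard}). Exponential time is therefore necessary.

\item For games, including MDPs controlled by Max, we reduce both questions in the same time to one turn-based stochastic mean-payoff game (Theorem~\ref{th:main}). Their decision versions are thus in $\NEXP\cap\mathrm{co}\NEXP$. With the algorithm of the preprint~\cite{OAI} they are \EXP-complete (Corollary~\ref{cor:games}). No other statement depends on that preprint.
\end{itemize}
The main tool is a scaling theorem for stochastic games with additive registers (Theorem~\ref{th:scaling}). It takes the place of resynchronisation: a guarantee that holds up to a doubly exponential scale carries over, with a small loss, to all larger scales.

\paragraph*{Related work}\mbox{}

\para{Automata over probabilistic models}
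Non-deterministic automata with Boolean acceptance have long been used as specifications for Markov chains and MDPs~\cite{CY}, where determinisation is available. Deterministic quantitative automata over Markov chains are studied in~\cite{CHO}. The closest work is~\cite{MO}, whose semantics and notions of approximation we adopt.

\para{Games without chance}
Without random moves, our games are essentially the limsup mean-payoff games with partial observation, the run being the hidden part of the play. Their exact threshold problems are undecidable~\cite{DDGRT,HPPR}. On finite words, Colcombet and Daviaud~\cite{CD} showed that distance automata can be compared approximately. Growth rates in matrix multiplication games can be approximated under a positivity assumption~\cite{AGMM}. Our model differs from partially observable MDPs, whose long-run values cannot be approximated~\cite{MHC}: here the hidden choices are optimised rather than random.

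\para{Techniques}
Several ingredients have known origins. Our registers are copyless, as in cost register automata~\cite{CRA}, and we store them in the manner of Morris's approximate counters~\cite{Morris}. Following several runs with tokens is familiar from the width of automata~\cite{KM}, and the epochs of Section~\ref{s:max} resemble the breakpoint construction~\cite{MH}. Lemma~\ref{l:permanent} uses inf-convolution and a virtual guiding position, both standard in differential games; see~\cite{KS} for the latter. The lower bound stores a tape in a set of states, following Reif~\cite{Reif}.

\section{Preliminaries}

We write $x^+=\max(x,0)$, and $|y|$ for the $\ell_1$-norm of a vector $y$. Lipschitz constants refer to this norm. Numbers in the input are rationals written in binary.

\Para{Weighted automata}
A \LimAvg-automaton $\aut$ has an alphabet $\Sigma$, states $Q$, initial states $Q_0$, and transitions $\delta\subseteq Q\times\Sigma\times Q$ with rational weights. We write $\delta(R,a)$ for the set of $a$-successors of $R\subseteq Q$. Runs start in $Q_0$. An infinite run with weights $c_1,c_2,\dots$ has value $\limsup_t\frac1t\sum_{i\le t}c_i$. The value $\val(w)$ of a word is the infimum of the values of its runs, and is $\infty$ if there is none. The sets $\{w\mid\val(w)<x\}$ are analytic, so $\val$ is measurable for the completion of every Borel probability measure (cf.~\cite{MO}).

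\subsection{Game semantics}

An \emph{arena} $\G$ has finitely many states, one of them initial. Each state belongs to Min or to Max and has a finite non-empty set of \emph{actions}. An action $\alpha$ is a finite set of \emph{edges} with positive rational probabilities $\alpha(e)$ summing to $1$. Each edge has a target state $s_e$ and a letter. The owner of the current state picks an action, an edge is drawn from it, and the letter of the edge is emitted. Strategies see the whole history and may randomise. By an \emph{MDP} we mean an arena in which all states belong to Min.

With $\sigma$ and $\chi$ ranging over the strategies of Min and Max, we put
\[
\E_\G(\aut)=\inf_\sigma\sup_\chi\E^{\sigma,\chi}(\val),\qquad
\Dist_{\G,\aut}(\lambda)=\sup_\sigma\inf_\chi\Prob^{\sigma,\chi}(\val\le\lambda).
\]

A \emph{stochastic mean-payoff game} is an arena whose edges carry rational payments from Min to Max. We use the following classical results.

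\begin{fact}[\cite{LL}, {\cite[Chapter~9]{Put}}]\label{f:mpg}
A stochastic mean-payoff game has a value $g(X)$ at each state $X$. Min has a positional strategy that, from every $X$, keeps the expected upper limit of the average payment at most $g(X)$. Max has one that keeps the expected lower limit at least $g(X)$. The number $g(X)$ is the minimum or maximum, according to the owner, of the expectation of $g$ after one action, and these strategies attain it.

If only Min has choices, then $g$ is computable in polynomial time by linear programming, and there is a function $\psi$ such that $g(X)+\psi(X)\le\E[\text{payment}+\psi(X')]$ for every action at $X$, where $X'$ is the next state.
\end{fact}

\subsection{Computational questions}

The input consists of $\aut$, $\G$ and $\eps\in(0,\frac12)$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\emph{The approximate expected value question}: report that $\E_\G(\aut)=\infty$, or find a rational within $\eps$ of $\E_\G(\aut)$.

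\emph{The approximate distribution question}: given also $\lambda$, find a rational between $\Dist_{\G,\aut}(\lambda-\eps)-\eps$ and $\Dist_{\G,\aut}(\lambda+\eps)+\eps$.}}
\medskip

Complexity classes refer to the corresponding promise problems, the \emph{separation problems}. Given $a<b$, the first is to distinguish $\E_\G(\aut)\le a$ from $\E_\G(\aut)\ge b$. Given also $\lambda<\lambda'$, the second is to distinguish $\Dist_{\G,\aut}(\lambda')\le a$ from $\Dist_{\G,\aut}(\lambda)\ge b$.

\section{Hardness of the approximation problems}

\begin{theorem}\label{th:hard}
Both separation problems are \EXP-hard over MDPs. This holds for automata with weights $0$ and $1$ that have a run on every word, under the promise that either some strategy yields value $0$ surely, or every strategy yields value $1$ almost surely.
\end{theorem}

\begin{proof}
We reduce from acceptance by an alternating polynomial-space machine~\cite{CKS}. We assume that non-halting configurations have two successors and that all computations on the given input halt within $t$ steps.

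The MDP stores the control state and the head position $i$. Min claims that the scanned symbol is some $a$. With probability $\frac12$, the MDP emits $\mathsf{check}(i,a)$ and returns to its initial state. Otherwise it emits $\#$, and one of the two machine transitions for $a$ is selected, by Min in existential states and by a fair coin in universal ones. The MDP performs it and emits $\mathsf{write}(i,b)$, where $b$ is the symbol written. In a halting state, the MDP emits $\mathsf{accept}$ or $\mathsf{reject}$ and returns to its initial state. Leaving the tape counts as rejection.

The automaton has a state $(i,a)$ for each cell and symbol, and its initial states describe the initial tape. The letter $\#$ fixes all states. The letter $\mathsf{write}(i,b)$ sends each $(i,a)$ to $(i,b)$ and fixes the other states. The letter $\mathsf{check}(i,a)$ leads from $(i,a)$ to all initial states, and $\mathsf{accept}$ does so from every pair. These transitions have weight $0$. There is also a sink, reached with weight $1$ from every state, itself included, on every letter.

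The reachable non-sink states describe the current tape until a false claim is checked or $\mathsf{reject}$ is emitted. After that only the sink is reachable. If the machine accepts, Min avoids both events, and K\"onig's lemma gives a run of value $0$.

Suppose that the machine rejects. While Min is truthful, each step avoids a check and leads to a rejecting configuration with probability at least $\frac14$. His first false claim is checked with probability $\frac12$. So each attempt from the initial state triggers one of the two events with probability at least $4^{-t}$. Attempts end almost surely, and hence the value is almost surely $1$.
\end{proof}

\section{Games with registers}

This section does not involve automata. We prove the scaling theorem by induction on the number of registers, and then show how to store registers in few bits.

\Para{Register games}
A \emph{register game} is an arena without letters, together with $k$ registers that hold non-negative reals. Every edge $e$ has:
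\begin{itemize}
\item a partial map $M_e$ from registers to registers, acting on vectors by $(M_ey)_j=\sum_{M_e(i)=j}y_i$; registers outside its domain are \emph{sold};
\item a vector of \emph{prices} $\rho_e\in[-1,1]^k$, which is zero on the registers that are not sold;
\item an \emph{increment} $c_e\in\R_{\ge0}^k$ with $|c_e|\le1$, and a \emph{fee} $r_e\in[-1,1]$.
\end{itemize}
The game is played with a \emph{step size} $\tau>0$. On the edge $e$, Min pays $\rho_e\cdot y+\tau r_e$, and the vector $y$ becomes $M_ey+\tau c_e$. Thus the \emph{mass} $|y|$ grows by at most $\tau$ per step. The \emph{size} of the game is the total number of its states, actions and edges. We fix a common denominator $d$ of the probabilities. The constructions in Sections~\ref{s:perm} and~\ref{s:general} preserve it.

For a function $u$ of a state and a vector, and an action $\alpha$ at $s$, let
\[
T_\tau^\alpha u(s,y)=\sum_{e}\alpha(e)\bigl(\rho_e\cdot y+\tau r_e+u(s_e,M_ey+\tau c_e)\bigr).
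\]
Let $T_\tau u(s,y)$ be the minimum or maximum over $\alpha$, according to the owner of $s$. We call $u$ a \emph{$\tau$-potential of radius $m$} if it is $1$-Lipschitz in $y$ and $T_\tau u\le u$ whenever $|y|\le m$. No bound is imposed on how $u$ varies with the state.

We say that Min \emph{keeps $u$ for $j$ steps with loss $l$} from $(s,y)$ if he has a strategy such that, for all strategies of Max and all stopping times $\theta\le j$,
\[
\E[\text{payments in the first $\theta$ steps}+u(s_\theta,y_\theta)]\le u(s,y)+l .
\]
This is a statement about a finite game of perfect information, in which Max may also stop. Hence Min's strategy can be taken pure, even if we construct it using coins. By conditioning, the guarantee remains valid when Max and $\theta$ use independent randomness. Guarantees for consecutive segments of a play add up: the total loss is at most the expected sum of the losses of the segments that are started.

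\begin{definition}\label{d:threshold}
A number $K\ge1$ is an \emph{$\eps$-threshold} of a register game if the following holds for all $m\ge K$, all $1$-potentials $u$ of radius $2m$ and all step sizes $\tau\le1$. From every $(s,y)$ with $|y|\le m$, Min keeps $u$ for $(m-|y|)/\tau$ steps with loss $\eps m$.
\end{definition}

For $\mu>0$ put $u^\mu(s,y)=\mu\,u(s,y/\mu)$. Then $T^\alpha_{\mu\tau}u^\mu=(T^\alpha_\tau u)^\mu$. Consequently, the conclusion of Definition~\ref{d:threshold} also holds for $\mu$-potentials of radius $2m$, provided that $m\ge\mu K$ and $\tau\le\mu$.

\Para{Proof plan}
A register is \emph{permanent} if every $M_e$ maps it to itself. A permanent register can be simulated locally by prices, so it does not count in the induction (Lemma~\ref{l:permanent}). In a general game, the largest register behaves as a permanent one until it is sold, and each sale pays for starting again (Lemma~\ref{l:general}). In both lemmas $1/\eps$ is an integer and $\eps\le\frac18$.

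\subsection{Eliminating a permanent register}\label{s:perm}

\begin{lemma}\label{l:permanent}
Let $b$ be an $\eps$-threshold of all games with $k$ registers and size at most $N(k+2+2/\eps)^{k+1}$. Then $b/\eps^3$ is a $61\eps$-threshold of all games of size at most $N$ with $k+1$ registers, one of which is permanent.
\end{lemma}

\begin{proof}
Let the registers be $0,\dots,k$, with $0$ permanent, and let $\unit$ be its unit vector. Put $D=b/\eps$ and $A=b/\eps^2$. Let $m\ge A/\eps$, $u$ and $\tau$ be as in Definition~\ref{d:threshold}. We first round all prices down to multiples of $\eps$. Then $u$ is still a potential. At most $m$ units of mass are sold, so the payments change by at most $\eps m$.

\para{Smoothing}
Let $\varphi(x)=2\sqrt{x^2+A^2}$. As $\varphi''\le2/A$, every random variable $\zeta$ of mean zero satisfies
\begin{equation}\label{e:phi}
\E\varphi(x+\zeta)\le\varphi(x)+\E\zeta^2/A .
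\end{equation}
Define
\[
\hat u(s,y)=\min_{x\ge-y_0}\bigl(u(s,y+x\unit)+\varphi(x)\bigr),\qquad
\tilde u(s,y)=\min_{x\ge-y_0}\bigl(\hat u(s,y+x\unit)+\varphi(x)\bigr).
\]
We have $\varphi(x)\ge2|x|$ and $\varphi(0)=2A$, and $u$ is $1$-Lipschitz. Hence $u\le\hat u\le u+2A$ and $u\le\tilde u\le u+4A$, and the minimisers satisfy $|x|\le2A$ and $|x|\le4A$, respectively. The function $\hat u$ is $2$-Lipschitz in $y_0$ and $1$-Lipschitz in the other coordinates. So the slope
\[
p(s,y)=\bigl(\hat u(s,y+D\unit)-\hat u(s,y)\bigr)/D
\]
lies in $[-2,2]$ and is $(2/D)$-Lipschitz in $y_1,\dots,y_k$.

\para{The local game}
Fix a vector $y^\circ$ with $|y^\circ|\le m+4A$. A \emph{ledger} $\Lambda$ records, for each coordinate of $y^\circ$, either the register that now holds it or the price at which it was sold. There are $(k+2+2/\eps)^{k+1}$ ledgers. A ledger determines the vector $y^\Lambda$ of the remaining contents and the total payment $\pi^\Lambda$ for the sold ones. An edge $e$ updates $\Lambda$ to a ledger $\Lambda'$ with $y^{\Lambda'}=M_ey^\Lambda$ and $\pi^{\Lambda'}=\pi^\Lambda+\rho_e\cdot y^\Lambda$.

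The local game has states $(s,\Lambda)$ and registers $1,\dots,k$, which hold the newly added mass. We view its vectors $z$ as having $z_0=0$. On an edge $e$ write $M_ez+\tau c_e=z'+a\unit$ with $z'_0=0$. The new vector is $z'$, and Min pays
\[
\rho_e\cdot z+\tau r_e+a\bigl(p(s_e,y^{\Lambda'})-7\eps\bigr).
\]
Since $a$ is linear in $(z,\tau)$, this becomes a game with $k$ registers once the payments are divided by $4$. Put
\[
\bar u(s,\Lambda,z)=\pi^\Lambda+\hat u(s,y^\Lambda+z).
\]

We claim that $T_1\bar u\le\bar u$ in the local game for $|z|\le2b$. Let $y=y^\Lambda+z$, and let $x$ be the minimiser for $\hat u(s,y)$. Then $|y+x\unit|\le m+8A\le2m$. For an edge $e$ put $y'=y^{\Lambda'}+z'$. We have $a+|z'|\le3b\le D$ and
\[
y'':=M_e(y+x\unit)+c_e=y'+(x+a)\unit.
\]
Use $y''$ as a candidate in both $\hat u(s_e,y')$ and $\hat u(s_e,y'+D\unit)$, and average with weights $1-a/D$ and $a/D$. By~\eqref{e:phi}, with variance at most $aD$,
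\[
\hat u(s_e,y')+a\,p(s_e,y')\le u(s_e,y'')+\varphi(x)+\eps a .
\]
Moreover, $|p(s_e,y')-p(s_e,y^{\Lambda'})|\le6\eps$. So the local payment plus the new value of $\bar u$ is at most
\[
\pi^\Lambda+\varphi(x)+\rho_e\cdot(y+x\unit)+r_e+u(s_e,y'').
\]
The claim now follows from $T_1u(s,y+x\unit)\le u(s,y+x\unit)$. By the choice of $b$, Min keeps $\bar u$ from $z=0$ for $b/\tau$ steps with loss $4\eps b$.

\para{One block}
Min plays the original game in blocks. If a block starts at $(s,y)$, he takes the minimiser $x^\circ$ for $\tilde u(s,y)$ and sets $y^\circ=y+x^\circ\unit$. He follows the local strategy from the identity ledger and $z=0$. Let $a_i$ be the amount $a$ in step $i$ of the block. After this step he tosses a coin that succeeds with probability $a_i/D$. The block ends at the first success, or after $\lfloor b/\tau\rfloor$ steps.

Let $\theta$ be a stopping time within the block. Let $I$ indicate a success by time $\theta$, which can only occur at step $\theta$. Put $\bar a=\sum_{i\le\theta}a_i\le b$ and $y^*_i=y^{\Lambda_i}+z_i$. The true vector at time $\theta$ is $y_\theta=y^*_\theta+(\bar a-x^\circ)\unit$. Using $y^*_\theta+DI\unit$ as a candidate in $\tilde u$ gives
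\[
\tilde u(s_\theta,y_\theta)\le\hat u(s_\theta,y^*_\theta)+DI\,p(s_\theta,y^*_\theta)+\varphi(x^\circ+DI-\bar a).
\]
The variable $DI-\bar a$ is a stopped martingale with mean zero and variance at most $Db$. So the last term has expectation at most $\varphi(x^\circ)+\eps b$. For the middle term, since $|z_i|\le b$,
\[
\E\bigl[DI\,p(s_\theta,y^*_\theta)\bigr]=\E\sum_{i\le\theta}a_i\,p(s_i,y^*_i)
\le\E\sum_{i\le\theta}a_i\bigl(p(s_i,y^{\Lambda_i})-7\eps\bigr)+9\eps b .
\]
The true payments plus the last sum equal the local payments plus $\pi^{\Lambda_\theta}$. The local guarantee therefore yields
\[
\E[\text{payments}+\tilde u(s_\theta,y_\theta)]\le\hat u(s,y^\circ)+\varphi(x^\circ)+14\eps b=\tilde u(s,y)+14\eps b .
\]

\para{Counting blocks}
In $m/\tau$ steps, at most $2m/b$ blocks reach their full length. The amounts $a_i$ of all blocks sum to at most $m$, so the expected number of successes is at most $m/D$. Counting also the last block, at most $4m/b$ blocks are started on average. Their total loss is at most $56\eps m$. Passing between $u$ and $\tilde u$ costs $4A\le4\eps m$, and rounding the prices costs $\eps m$.
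\end{proof}

\subsection{Arbitrary register games}\label{s:general}

When the mass is comparable to $\tau$, Min needs a copy of $u$ shrunk by the factor $\tau$. When the mass is large, he needs $u$ itself. The next proof moves between these two copies at a cost that does not depend on $\tau$.

\begin{lemma}\label{l:general}
Let $K^\circ$ be an $\eps$-threshold of all games of size at most $4kN$ with $k$ registers, one of which is permanent. For $k=0$ let $K^\circ=1$. Put
\[
\kappa=N(2d)^N,\qquad P=4N(k/\eps+1)^k/\eps,\qquad Z=24P/\eps^3,\qquad\Gamma=14\kappa\,\ee^{3Z}/\eps .
\]
Then $K^\circ\Gamma^{N+1}/\eps$ is a $40(k+1)\eps$-threshold of all games with $k$ registers and size at most $N$.
\end{lemma}

\begin{proof}
Let $m\ge K^\circ\Gamma^{N+1}/\eps$, $u$ and $\tau$ be as in Definition~\ref{d:threshold}.

\para{Step 1: rescaled potentials}
For a function $h$ on states and an action $\alpha$ at $s$, let $\adv_h(\alpha)=\sum_e\alpha(e)h(s_e)-h(s)$. Take $h=u(\cdot,0)$. There are at most $N$ actions. So for some $B=K^\circ\Gamma^i$ with $0\le i\le N$, no number $|\adv_h(\alpha)|$ lies in $(B,\Gamma B]$. Call $\alpha$ \emph{small} if $|\adv_h(\alpha)|\le B$, and \emph{large} otherwise.

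Consider the linear equations $\adv_{h'}(\alpha)=\adv_h(\alpha)$, for small $\alpha$, in the unknown $h'$. They are solved by $h$. After multiplication by $d$, their matrix is integral with rows of norm at most $2d$. Cramer's rule for a maximal non-singular submatrix gives a solution with $|h'(s)|\le\kappa B$ for all $s$. Define
\[
g=h-h',\qquad v=u-g,\qquad u_\mu=g+v^\mu,\qquad\varrho=\kappa B/\eps .
\]
Then $u_1=u$ and
\begin{equation}\label{e:v}
|v^\mu(s,y)|\le\mu\kappa B+|y| .
\end{equation}

We claim that \emph{for $\mu\le\ee^Z$, the function $u_\mu$ is a $\mu$-potential of radius $4\mu\varrho\,\ee^{2Z}$}. Let $|y|\le4\varrho\,\ee^{2Z}$, which is less than $m$. For an action $\alpha$ at $s$,
\[
(T_\mu^\alpha u_\mu-u_\mu)(s,\mu y)=\adv_g(\alpha)+\mu\,(T^\alpha_1v-v)(s,y).
\]
By~\eqref{e:v}, $|(T^\alpha_1v-v)(s,y)|\le3|y|+2\kappa B+2\le13\varrho\,\ee^{2Z}$. If $\alpha$ is small, then $\adv_g(\alpha)=0$. If $\alpha$ is large, then $|\adv_g(\alpha)|>\Gamma B-2\kappa B\ge13\varrho\,\ee^{3Z}$. In both cases the sign of the displayed expression is the same as for $\mu=1$. This proves the claim.

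\para{Step 2: a stable range of scales}
For $\xi\ge0$ with $|\xi|=1$, let $W(s,\xi,x)=\ee^{-x}v(s,\ee^x\xi)$. Then
\[
v^\mu(s,y)=|y|\;W\bigl(s,\,y/|y|,\,\ln(|y|/\mu)\bigr).
\]
The function $W$ is $1$-Lipschitz in $\xi$. For $\ee^x\ge\kappa B$ it lies in $[-2,2]$, and hence it is $3$-Lipschitz in $x$ there.

For $0\le j\le P+1$, let $I_j$ be the closed interval with centre $\ln\varrho+Z$ and radius $4j/\eps\le Z$. Let $W_j(s,\xi)=\min_{x\in I_j}W(s,\xi,x)$. This is non-increasing in $j$, so for fixed $(s,\xi)$ it drops by more than $\eps$ at most $4/\eps$ times. The vectors $\xi$ whose coordinates are multiples of $\eps/k$ form an $\eps$-net with at most $(k/\eps+1)^k$ points. So for some $j\le P$ no such drop occurs at any state and point of the net. For this $j$,
\begin{equation}\label{e:stable}
W_j\le W_{j+1}+3\eps\quad\text{everywhere.}
\end{equation}
(For $k=0$ take $j=0$.) Put $a=(8j+4)/\eps$ and $x_1=\ln\varrho+Z+a/2$. Then $a/\eps^2\le Z/2$ and
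\[
I_j=[x_1-a+2/\eps,\;x_1-2/\eps],\qquad I_{j+1}=[x_1-a-2/\eps,\;x_1+2/\eps].
\]

\para{Step 3: combining the scales}
Let $\mu_0(y)$ be the point of $[\tau,1]$ nearest to $|y|\ee^{-x_1}$, and let $x(y)=\ln(|y|/\mu_0(y))$. Then $x(y)$ is a non-decreasing $1$-Lipschitz function of $\ln|y|$. Call $\mu$ \emph{admissible} at $y$ if
\[
0\le\ln\bigl(\mu/\mu_0(y)\bigr)\le\bigl(a-\eps^2|x(y)-x_1|\bigr)^+ .
\]
At $y=0$ only $\tau$ is admissible. The right-hand side vanishes unless $\ln(2\varrho)<x(y)<\ln\varrho+2Z$. Every $\mu$ admissible at $y$ lies in $[\tau,\ee^Z]$ and has the following properties.
\begin{itemize}
\item[(a)] If $|y|\le2\tau\varrho$, then $\mu=\tau$.
\item[(b)] If $|y|\ge\tau\varrho$, then $|y|\ge\mu\varrho$. Indeed, $x(y)\ge\ln\varrho$, and the map $x\mapsto x-(a-\eps^2|x-x_1|)^+$ is non-decreasing and fixes $\ln\varrho$.
\item[(c)] If $|y|>\mu\varrho\,\ee^{2Z}$, then $\mu=1$.
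\end{itemize}
Let $U(s,y)$ be the minimum of $u_\mu(s,y)$ over the admissible $\mu$. By~(c) and~\eqref{e:v},
\begin{equation}\label{e:U}
|U-u|\le4\varrho\,\ee^{3Z}\le\eps m .
\end{equation}
We show that if $|y|\ge\tau\varrho$, $\mu$ is admissible at $y$, and $|y'|\le2|y|$, then for every state $s'$
\begin{equation}\label{e:switch}
U(s',y')\le u_\mu(s',y')+6\eps|y| .
\end{equation}

Suppose first that $|y'|\le\eps|y|$. Take $\mu'=\mu_0(y')\le\mu$. By~\eqref{e:v} and~(b), the functions $u_{\mu'}$ and $u_\mu$ differ at $(s',y')$ by at most $2\mu\kappa B+2|y'|\le4\eps|y|$.

Otherwise $\ln|y'|$ is within $1/\eps$ of $\ln|y|$. If $\mu_0(y')=\mu_0(y)$, then some $\mu'\in[\ee^{-\eps}\mu,\mu]$ is admissible at $y'$. As $|y'|/\mu\ge\kappa B$, replacing $\mu$ by $\mu'$ changes $W$ by at most $3\eps$. This gives~\eqref{e:switch}.

If $\mu_0(y')\ne\mu_0(y)$, then $x(\cdot)$ equals $x_1$ at some mass between $|y|$ and $|y'|$. So both $x(y)$ and $x(y')$ are within $1/\eps$ of $x_1$. It follows that $\ln(|y'|/\mu)\in I_{j+1}$, and that every $\mu'$ with $\ln(|y'|/\mu')\in I_j$ is admissible at $y'$. Now~\eqref{e:stable} gives~\eqref{e:switch}.

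\para{Step 4: the strategy}
If the current mass is below $\tau\varrho$, then by~(a) we have $U=u_\tau$ both before and after the next step. By Step~1, Min keeps $U$ for that step without loss. For $k=0$ this is the only case.

Otherwise he starts a \emph{phase} at the current $(s,y)$. He picks an admissible $\mu$ with $U(s,y)=u_\mu(s,y)$ and marks the contents of a largest register. The phase ends when the marked contents are sold, or after $\lfloor|y|/\tau\rfloor$ steps. Let $m'=\min(2|y|,m)$. At most $(m'-|y|)/\tau$ steps of the phase fall within the overall horizon. By~(b), $m'\ge\mu K^\circ$. Also $u_\mu$ is a $\mu$-potential of radius $2m'$: by assumption if $\mu=1$, and by~(c) and Step~1 otherwise.

A phase can be played in a game with a permanent register. Record the location of the mark in the state, and rename the registers so that the marked one has a fixed index. Redirect each edge $e$ that would sell it to a new absorbing state. The redirected edge and the new loop change no register and cost nothing. On the new state define the potential at a vector $z$ as
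\[
\rho_e\cdot z+u_\mu(s_e,M_ez)-2\mu .
\]
This is $1$-Lipschitz, and it is at most $\rho_e\cdot z+\mu r_e+u_\mu(s_e,M_ez+\mu c_e)$. So we obtain a $\mu$-potential of radius $2m'$ in a game of size at most $4kN$, which Min keeps with loss $\eps m'$. On the true edge $e$, with step size $\tau\le\mu$, the payment plus the new value of $u_\mu$ exceeds the displayed expression by at most $4\mu$.

Thus Min keeps $u_\mu$ during the phase with loss $\eps m'+4\mu\le6\eps|y|$. The mass stays at most $2|y|$, so by~\eqref{e:switch} he keeps $U$ with loss $12\eps|y|$.

A completed phase either lasts at least $|y|/(2\tau)$ steps or sells mass at least $|y|/k$. In total there are at most $m/\tau$ steps, and at most $m$ units of mass are sold. So the initial masses of all phases, including the last, sum to at most $(k+3)m$. By~\eqref{e:U}, Min keeps $u$ with loss $12(k+3)\eps m+2\eps m\le40(k+1)\eps m$.
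\end{proof}

\begin{theorem}[Scaling]\label{th:scaling}
There is a polynomial $q$ with the following property. For $\eps\in(0,1)$, every register game with $k$ registers, size at most $N$ and common denominator $d$ has the $\eps$-threshold
\[
\exp\bigl(N^2\ln(2d)\,(2/\eps)^{q(k)}\bigr).
\]
\end{theorem}

\begin{proof}
We may assume that $1/\eps$ is an integer. Apply Lemmas~\ref{l:general} and~\ref{l:permanent} alternately, ending with Lemma~\ref{l:general} for no registers. All precisions used are at least $\eps/(2440(k+1))^{k+1}$. So all sizes are at most $N(2/\eps)^{\poly(k)}$. Each of the $2k+1$ applications adds at most $N^2\ln(2d)(2/\eps)^{\poly(k)}$ to the logarithm of the threshold.
\end{proof}

The theorem also applies to Max, by exchanging the players and negating the prices, the fees and $u$. In that form, $T_1u\ge u$ yields a strategy of Max under which the expected payments plus the final value of $u$ are at least $u(s,y)-\eps m$.

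\subsection{Rounding the registers}

Fix a register game with step size $1$ and a number $\gamma\in(0,1)$. Let $c_*$ be the least positive coordinate of an increment, and let
\[
\F=\{0\}\cup\{c_*(1+\gamma^2)^j\mid j=0,1,2,\dots\}.
\]
The \emph{rounded update} of $z\in\F^k$ along $e$ first computes $\tilde z=M_ez+c_e$. It then rounds each coordinate at random to one of its two neighbours in $\F$, preserving its mean. We compare an exact vector $y$ with a rounded vector $z$ by
\[
\err(y,z)=\sum_i\sqrt{(y_i-z_i)^2+\gamma^2y_i^2}+\gamma F(z),\qquad F(z)=\sum_{i<j}\min(z_i,z_j).
\]
This function is $2$-Lipschitz in $y$ and Lipschitz in $z$. It satisfies $\err(y,z)\ge|y-z|$ and $\err(y,0)\le2|y|$.

\begin{lemma}\label{l:round}
Let $y'=M_ey+c_e$, and let $z'$ be the rounded update of $z$ along $e$. Then $\E\,\err(y',z')\le\err(y,z)+(k+1)\gamma$.
\end{lemma}

\begin{proof}
Let $o_i$ be $\tilde z_i$ minus the largest $z_j$ with $M_e(j)=i$, or $\tilde z_i$ if there is no such $j$. The subtracted number lies in $\F$, and $\tilde z_i$ is either $0$ or at least $c_*$. So the variance of $z'_i$ is at most $o_i\gamma^2\tilde z_i$.

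The minimum is subadditive in each argument. Hence $F(M_ez)$ is at most the contribution to $F(z)$ of the pairs with different images. The pairs with a common image contribute at least the sum of all merged coordinates except the largest. Therefore $\sum_io_i\le1+F(z)-F(M_ez)$. By concavity, $\E F(z')\le F(\tilde z)\le F(M_ez)+k-1$. Together,
\[
\E F(z')+\sum_io_i\le F(z)+k .
\]

Let $S_i=\sqrt{(y'_i-\tilde z_i)^2+\gamma^2(y'_i)^2}$. By the triangle inequality in the plane, $\sum_iS_i$ exceeds the sum of the square roots in $\err(y,z)$ by at most $\gamma$. Also $S_i\ge\gamma\tilde z_i/2$. By Jensen's inequality, the $i$-th square root in $\err(y',z')$ has expectation at most $\sqrt{S_i^2+o_i\gamma^2\tilde z_i}\le S_i+\gamma o_i$. Adding these estimates proves the lemma.
\end{proof}

\section{Approximating \LimAvg-automata over games}

Until Section~\ref{s:alg}, we assume that $\aut$ has $n$ states and weights in $[0,1]$, that $Q_0\neq\emptyset$, and that every state has a transition on every letter. We fix a non-decreasing $1$-Lipschitz function $f\colon[0,1]\to[0,1]$ and study the payoff $f(\val(w))$, which will cover both questions. We assume that $1/\eps\ge2$ is an integer and that $f$ is rational on the multiples of $\eps$.

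\Para{Key ideas}
We build a finite game in which Min announces a bound $\nu$ on the value of the word and follows $n$ runs with tokens. He pays $f(\nu)$ per step, and from time to time he pays for the excess of his tokens over $\nu$. He may abandon the tokens and the announcement at a small risk. A strategy of Min in this game readily yields a cheap run. The converse is harder, because in the original game nothing forces runs to be discarded within bounded time. Theorem~\ref{th:scaling} lets Max stretch his strategy to rounds so long that each of them outweighs the whole past.

\subsection{A finite game}

\Para{Tracking runs in registers}
A \emph{base} is a pair $(s,R)$ or $(e,R)$, where $s$ is a state of $\G$, $e$ is an edge of $\G$, and $\emptyset\ne R\subseteq Q$. The set $R$ holds the states reachable on the word read so far. We define a register game $\Tr$. Its state $\omega$ consists of a base, \emph{tokens} $q_1,\dots,q_n\in R$ (repetitions allowed), and a number $\nu\in\{0,\eps,2\eps,\dots,1\}$ that no move changes. Each letter takes two moves.
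\begin{itemize}
\item At $(s,R)$, the owner of $s$ picks an action of $\G$. If the edge $e$ is drawn, the base becomes $(e,R)$.
\item At $(e,R)$, where $e$ has letter $a$, Min makes a \emph{token move}. He picks a non-decreasing parent map $\phi\colon\{1,\dots,n\}\to\{1,\dots,n\}$ and transitions $(q_{\phi(i)},a,q'_i)$, with weights $c_i$. The tokens become $q_1',\dots,q_n'$, and the base becomes $(s_e,\delta(R,a))$.
\end{itemize}
Monotonicity of $\phi$ is no restriction, since the new tokens can be sorted by their parents. It lets us store the differences between the costs of neighbouring tokens without copying any register.

Put $L=4n$ and $k=2n+1$. The registers are $y_i^\oplus,y_i^\ominus$ for $1\le i\le n$, and a clock $y_{\rm cl}$. All prices and fees are $0$. Every move adds $1/L$ to the clock. A token move sends $y_j^\oplus$ and $y_j^\ominus$ to $y_i^\oplus$ and $y_i^\ominus$, where $i$ is least with $\phi(i)\ge j$; it sells them if there is no such $i$. It then adds $2c_i/L$ to $y_i^\oplus$ and $2c_{i-1}/L$ to $y_i^\ominus$, where $c_0=0$. The increments have norm at most $1$. Define
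\[
x_i(y)=L\sum_{j\le i}(y_j^\oplus-y_j^\ominus),\qquad \ex_\nu(y)=\bigl(\max_ix_i(y)-\nu Ly_{\rm cl}\bigr)^+ .
\]
With step size $1$, a token move replaces $x_i$ by $x_{\phi(i)}+2c_i$. So, starting from $y=0$, the number $x_i$ is twice the weight of the run leading to token $i$, and $Ly_{\rm cl}$ is the number of moves. The \emph{excess} $\ex_\nu$ is $L$-Lipschitz and positively homogeneous.

\Para{The mean-payoff game}
Let $m$ be the $\eps/(4L)$-threshold that Theorem~\ref{th:scaling} gives for the parameters of $\Tr$, rounded up to a power of two. Let $\gamma=\eps/(2L(k+1))$. For $\beta\in(0,1)$, the game $\Hg_\beta$ has positions $(\omega,z)$ with $z\in\F^k$ and $|z|\le12m$. It also has an absorbing position $\bot$, where Min pays $f(1)$ per step.

A step from $(\omega,z)$ begins with a move of $\Tr$ and the rounded update, leading to some $(\omega',z')$. Min pays $f(\nu)$ and takes one of three options:
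\begin{itemize}
\item \emph{continue} from $(\omega',z')$, which is allowed if $|z'|\le12m$;
\item \emph{settle}: pay $\ex_\nu(z')$ and go to $(\omega',0)$;
\item \emph{restart}: choose any position with the base of $\omega'$, then go there with probability $1-\beta$ and to $\bot$ with probability $\beta$.
\end{itemize}
The payoff is the mean payment per step. Splitting each step into a fixed number of edges makes this an ordinary stochastic mean-payoff game. Let $g_\beta$ be its value. Payments are non-negative and Min may always restart, so $0\le g_\beta\le f(1)$. We fix an initial position $X_0$ with $z=0$ and base $(s_0,Q_0)$, where $s_0$ is the initial state of $\G$. We write $|\Hg|$ for the length of the description of $\Hg_{1/2}$.

\begin{lemma}\label{l:limit}
The limit $h=\lim_{\beta\to0}g_\beta$ exists. For a fixed polynomial $p$ and all $\beta\le2^{-p(|\Hg|)}$ we have $|g_\beta-h|\le2^{p(|\Hg|)}\beta$. The number $h(\omega,z)$ depends only on the base of $\omega$. It equals the minimum or maximum, according to the owner, of the expectation of $h$ after one move of $\Tr$.
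\end{lemma}

\begin{proof}
We use the usual rational-function argument (cf.~\cite{AM}). Fix positional strategies for both players. The graph of the resulting chain does not depend on $\beta$. Its recurrent classes contain no restarts, so their mean payoffs do not depend on $\beta$ either. By Cramer's rule for the absorption probabilities, the expected mean payoff from a given position is a quotient of integer polynomials in $\beta$. Their degrees and coefficient lengths are polynomial in $|\Hg|$. The quotient is bounded on $(0,1)$. So, after cancelling a power of $\beta$, its denominator has a non-zero integer constant term. This gives the limit and the estimate for each pair of strategies. Both pass to the max-min over the finitely many pairs.

Let $G$ be the least value of $g_\beta$ on the positions with a given base. When Min is about to choose an option at this base, the value lies in $[G,G+\beta]$. Indeed, every option leads to positions of value at least $G$, and he can restart to a position of value $G$. Hence the limit of this value depends only on the base. The available distributions of the next base also depend only on the current base. The remaining claims follow by taking limits in the one-step equations of Fact~\ref{f:mpg}.
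\end{proof}

\subsection{A strategy for Min}

\begin{lemma}\label{l:min}
For every $\beta$, Min has a strategy in $\G$ that ensures $\E f(\val)\le g_\beta(X_0)+\eps$ against all strategies of Max.
\end{lemma}

\begin{proof}
Min simulates $\Hg_\beta$, tossing the coins for rounding and restarts himself, and follows an optimal positional strategy there. If the simulation reaches $\bot$, he plays arbitrarily. By Fact~\ref{f:mpg}, it suffices to show that almost surely $f(\val(w))$ exceeds the upper mean payment of the simulation by at most $\eps$. This is clear if $\bot$ is reached. Almost all other plays have finitely many restarts.

For the analysis, maintain also the exact vector $y$, and reset it to $0$ at each settlement and restart. Given the past and the edge, an update raises $\err(y,z)$ by at most $(k+1)\gamma$ in expectation (Lemma~\ref{l:round}). The deviation from the expectation is uniformly bounded, as $z'$ ranges over a finite set. By Azuma's inequality and the Borel--Cantelli lemma, almost surely the changes in the first $t$ updates sum to at most $(k+1)\gamma t+o(t)$.

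Consider the play between the last restart (or the start) and step $t$, and cut it into segments at the settlements. A settlement resets $\err$ to $0$. So the values of $\err$ at the ends of the segments sum to at most $(k+1)\gamma t+o(t)$. Let $\nu$ be the final announcement and $S_t$ the total of the settlements paid by step $t$. We have $\ex_\nu(y)\le\ex_\nu(z)+L\,\err(y,z)$, and $\ex_\nu(z)$ is bounded on the unfinished segment. Hence the exact excesses of the segments sum to at most $S_t+\eps t+o(t)$.

By K\"onig's lemma, the tokens after the last restart contain an infinite line of descent. It begins in a reachable state, so it is a suffix of a run on $w$. On each segment, twice the weight of this run is at most $\nu$ times the number of moves plus the exact excess. So the run has value at most $\nu+S+\eps$, where $S=\limsup_tS_t/t\ge0$. Therefore $f(\val(w))\le f(\nu)+S+\eps$, and $f(\nu)+S$ is the upper mean payment.
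\end{proof}

\subsection{A strategy for Max}\label{s:max}

Call an action of Max \emph{safe} if it preserves the expectation of $h$. By Lemma~\ref{l:limit}, safe actions exist, and $h$ is a submartingale as long as Max uses only these. We first obtain a guarantee for rounds of any large length.

\begin{lemma}\label{l:stretch}
There is a function $\psi_0$ on the states of $\Tr$ with the following property. Let $\ell\ge m$ be an integer, and let $\Tr$ be played with step size $1$ from any $(\omega_0,0)$. Then Max has a strategy that uses only safe actions and ensures
\[
\E\Bigl[\frac{\ex_\nu(y_\ell)}{\ell}+\psi_0(\omega_\ell)\Bigr]\ge\psi_0(\omega_0)+h(\omega_0)-f(\nu)-2\eps .
\]
\end{lemma}

\begin{proof}
Some positional strategy $\chi$ of Max is optimal in $\Hg_\beta$ for a sequence of $\beta$ tending to $0$. Taking limits in Fact~\ref{f:mpg} shows that its actions are safe. Fix $\chi$ and forbid restarts. The resulting one-player game does not depend on $\beta$. Its value is at least $g_\beta$ along the sequence, and hence at least $h$.

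We regard a move of $\Tr$, together with an option for each of its outcomes, as a single action of this game. Let $\psi'$ be the function given by Fact~\ref{f:mpg}. For $z\in\F^k$, let $\psi(\omega,z)$ be the minimum of $\psi'(\omega,z)$ and $\ex_\nu(z)+\psi'(\omega,0)$, where the first term is omitted if $|z|>12m$. Then
\begin{align}
\psi(\omega,z)&\le\ex_\nu(z)+\psi(\omega,0)&&\text{for all }z\in\F^k,\label{e:settle}\\
h(\omega)+\psi(\omega,z)&\le f(\nu)+\E\,\psi(\omega',z')&&\text{for }|z|\le12m.\label{e:bias}
\end{align}
Here $(\omega',z')$ results from one move and the rounded update. Inequality~\eqref{e:bias} holds for every action if $\omega$ belongs to Min, and for the action chosen by $\chi$ otherwise.

We pass to exact vectors by setting
\[
u(\omega,y)=\max_{z\in\F^k}\bigl(\psi(\omega,z)-2L\,\err(y,z)\bigr).
\]
By~\eqref{e:settle}, the term for $z$ is at most $\psi(\omega,0)-L|z|+2L|y|$. The term for $0$ is at least $\psi(\omega,0)-4L|y|$. So the maximum is attained at some $z$ with $|z|\le6|y|$. The function $u$ is $4L$-Lipschitz and, again by~\eqref{e:settle},
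\begin{equation}\label{e:ends}
u(\omega,0)\ge\psi(\omega,0),\qquad u(\omega,y)\le\ex_\nu(y)+\psi(\omega,0).
\end{equation}

Restrict Max to safe actions in $\Tr$, and give the edges leaving $\omega$ the fee $f(\nu)-h(\omega)+\eps$. If $|y|\le2m$, then~\eqref{e:bias} applies to the maximiser $z$. Combining it with Lemma~\ref{l:round} and $2L(k+1)\gamma=\eps$, we obtain $T_1u(\omega,y)\ge u(\omega,y)$.

Divide $u$ and the fees by $4L$, and apply Theorem~\ref{th:scaling} for Max with $\tau=m/\ell$. Starting from $0$, the registers at step size $\tau$ are $\tau$ times those at step size $1$. So Max can ensure
\[
\E\Bigl[\frac m\ell\sum_{i<\ell}\bigl(f(\nu)-h(\omega_i)+\eps\bigr)+u\Bigl(\omega_\ell,\frac m\ell\,y_\ell\Bigr)\Bigr]\ge u(\omega_0,0)-\eps m .
\]
Use $\E h(\omega_i)\ge h(\omega_0)$, the bounds~\eqref{e:ends} and the homogeneity of $\ex_\nu$, and divide by $m$. This gives the claim with $\psi_0=\psi(\cdot,0)/m$.
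\end{proof}

\begin{lemma}\label{l:max}
Max has a strategy in $\G$ that ensures $\E f(\val)\ge h(X_0)-4\eps$ against all strategies of Min.
\end{lemma}

\begin{proof}
Max simulates $\Tr$ and makes the token moves himself. He divides the play into \emph{rounds}. The $j$-th round has an even number $\ell_j\ge m$ of moves, with $\ell_j\ge j(\ell_1+\dots+\ell_{j-1})$. In each round he resets the registers and follows Lemma~\ref{l:stretch}. An \emph{epoch} consists of $J$ consecutive rounds, where $J\eps\ge1+2\max|\psi_0|$.

At the start of an epoch, he places tokens on all states of $R$. He takes the largest $\nu\in\{0,\eps,\dots,1\}$ with $f(\nu)\le h-3\eps$, where $h$ is evaluated at the current base. As $h\le f(1)$, we have $\nu<1$, and so $f(\nu)>h-4\eps$. If there is no such $\nu$, he takes $\nu=0$ and we call the epoch \emph{idle}.

Within round $j$, each token move covers all successors of the current tokens. Each successor is reached by a run that is cheapest since the start of the round. The last move of the round is an exception. There Max keeps only the successors reached with average weight at most $\nu$ over the round, so that the excess is $0$. If there is no such successor, he keeps them all and we call the round \emph{expensive}. These token moves depend only on the past. Together with the moves of the real Min, they form a strategy of Min in $\Tr$.

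Condition on the history before an epoch that is not idle. Sum Lemma~\ref{l:stretch} over its rounds, using that $h$ is a submartingale. The terms with $\psi_0$ telescope, so the expected sum of the normalised excesses is at least $J\eps-2\max|\psi_0|\ge1$. Each normalised excess is at most $1$, and it is $0$ unless the round is expensive. Hence the epoch contains an expensive round with conditional probability at least $1/J$.

If it does, then \emph{every} run of $\aut$ has average weight above $\nu$ on some round of the epoch. Otherwise, by induction, the state of the run would carry a token at the end of each round, and no round would be expensive. If a run has average above $\nu$ on round $j$, then its whole prefix up to the end of that round has average at least $\nu j/(j+1)$.

The submartingale $h$ takes finitely many values. So it is almost surely eventually equal to some $h_\infty$, and $\E h_\infty\ge h(X_0)$. If all late epochs are idle, then $f(\val(w))\ge f(0)>h_\infty-3\eps$. Otherwise no late epoch is idle, and all of them use the same $\nu$. By the conditional Borel--Cantelli lemma, almost surely infinitely many of them contain an expensive round. Then every run has upper limit average at least $\nu$, and $f(\val(w))\ge f(\nu)>h_\infty-4\eps$. Taking expectations completes the proof.
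\end{proof}

\subsection{Approximation algorithms}\label{s:alg}

We now drop the assumptions on the automaton.

\begin{theorem}\label{th:main}
Let $\aut$ be a non-deterministic \LimAvg-automaton, $\G$ an arena, and $\eps\in(0,\frac12)$.
\begin{enumerate}
\item The game is determined: $\E_\G(\aut)=\sup_\chi\inf_\sigma\E^{\sigma,\chi}(\val)$.
\item Each of the two approximate questions reduces, in time $(|\G|/\eps)^{\poly(|\aut|)}$, to approximating the value of one stochastic mean-payoff game.
\item If $\G$ is an MDP controlled by Min, then both questions can be answered in time $(|\G|/\eps)^{\poly(|\aut|)}$. The separation problems over such MDPs are \EXP-complete.
\end{enumerate}
\end{theorem}

The time bounds omit the polynomial cost of reading $\eps$ and $\lambda$ and rounding them to the required precision.

\begin{proof}
We first keep the assumptions made at the start of this section. Let $V_f$ be the inf-sup of $\E f(\val)$. By Lemmas~\ref{l:min} and~\ref{l:max}, both $V_f$ and the corresponding sup-inf lie in
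\[
[\,h(X_0)-4\eps,\;g_\beta(X_0)+\eps\,].
\]
For $\beta=\eps2^{-p(|\Hg|)}$, Lemma~\ref{l:limit} shows that both are within $5\eps$ of $g_\beta(X_0)$. As $\eps$ is arbitrary, they are equal.

\para{Size of the finite game}
The game $\Tr$ has size $|\G|2^{\poly(n)}/\eps$, and $\ln d=O(|\G|)$. So $\ln m\le(|\G|/\eps)^{\poly(n)}$. The rounded vectors that occur have mass at most $24m+2$. The set $\F$ has $O(\gamma^{-2}\ln(2m/c_*))$ elements up to this bound, each of bit length polynomial in that number and $|\aut|$. There are $2n+1$ registers. Therefore, for the functions $f$ used below, $\Hg_\beta$ can be constructed in time $(|\G|/\eps)^{\poly(|\aut|)}$.

\para{Arbitrary automata}
An increasing affine contraction maps the weights into $[0,\frac12]$. We transform $\lambda$ and $\eps$ accordingly, which shrinks $\eps$ by a factor of at most $2^{O(|\aut|)}$. Add a sink that is initial and is reached with weight $1$ from every state, itself included, on every letter. The new automaton $\aut'$ satisfies our assumptions. It has value $1$ where $\val=\infty$, and it agrees with $\aut$ elsewhere.

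\para{The distribution}
If $\lambda<0$, the answer is $0$. Otherwise we may assume that $\lambda\le\frac12$, so that $\lambda+\eps<1$. Take $f(x)=\min(\eps,(x-\lambda)^+)$. Then $1-f/\eps$ lies between the indicator functions of $x\le\lambda$ and of $x\le\lambda+\eps$. So for $\aut'$ we have
\[
\Dist_{\G,\aut}(\lambda)\le1-V_f/\eps\le\Dist_{\G,\aut}(\lambda+\eps).
\]
It suffices to approximate $V_f$ within $\eps^2$.

\para{The expected value}
By K\"onig's lemma, $\val(w)=\infty$ exactly when the set of reachable states of $\aut$ becomes empty. In the product of $\G$ with the subset construction of $\aut$, compute the region from which Min can surely keep this set non-empty, treating chance as hostile. From outside the region, an attractor strategy of Max empties the set with positive probability against every strategy of Min. So if the initial state lies outside, then both sides of~(1) are $\infty$.

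Otherwise, restrict the product to the region, and restrict Min to the actions that surely stay in it. Using another action with positive probability would let Max make the expectation infinite. Hence the restriction changes neither side of~(1). On the restricted arena, $\aut$ and $\aut'$ agree. We apply the construction to it with $f(x)=x$. This proves~(1) and~(2).

\para{MDPs}
If Max has no states in $\G$, then he has no choices in $\Hg_\beta$. By Fact~\ref{f:mpg}, $g_\beta$ is then computable in time polynomial in the size of $\Hg_\beta$. The resulting bound is exponential in the input length, even with $\eps$ in binary. Together with Theorem~\ref{th:hard}, this gives~(3).
\end{proof}

For two players, some algorithm for stochastic mean-payoff games is needed, since these games are the case of a one-state deterministic automaton. Theorem~1.1 of the preprint~\cite{OAI} states that, for a turn-based stochastic mean-payoff game of binary description length $l$, the states of non-negative value can be computed deterministically in time $2^{O(\log^2(l+2))}$.

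\begin{corollary}\label{cor:games}
Over arbitrary arenas, both separation problems are \EXP-hard and belong to $\NEXP\cap\mathrm{co}\NEXP$. With the algorithm of~\cite{OAI}, both approximate questions can be answered in time $2^{\poly(|\aut|)\log^2(|\G|/\eps)}$, and the separation problems are \EXP-complete.
\end{corollary}

\begin{proof}
Hardness is Theorem~\ref{th:hard}. By Theorem~\ref{th:main}, a separation problem amounts to comparing the value of an exponentially large stochastic mean-payoff game with a rational. Either outcome is certified by a positional strategy of one player, which can be checked by linear programming. For the second statement, we approximate that value by binary search, shifting the payments and calling the algorithm of~\cite{OAI}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGMM} M.~Akian, S.~Gaubert, L.~Marchesini, I.~Morris. Continuity and approximability of competitive spectral radii. arXiv:2505.22468, 2025.
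\bibitem{CRA} R.~Alur, L.~D'Antoni, J.~Deshmukh, M.~Raghothaman, Y.~Yuan. Regular functions and cost register automata. LICS 2013.
\bibitem{AM} D.~Andersson, P.~B.~Miltersen. The complexity of solving stochastic games on graphs. ISAAC 2009.
\bibitem{CKS} A.~Chandra, D.~Kozen, L.~Stockmeyer. Alternation. \emph{J.~ACM} 28, 1981.
\bibitem{CDH} K.~Chatterjee, L.~Doyen, T.~A.~Henzinger. Quantitative languages. \emph{ACM Trans. Comput. Log.} 11, 2010.
\bibitem{CHO} K.~Chatterjee, T.~A.~Henzinger, J.~Otop. Quantitative automata under probabilistic semantics. LICS 2016.
\bibitem{CD} T.~Colcombet, L.~Daviaud. Approximate comparison of distance automata. STACS 2013.
\bibitem{CY} C.~Courcoubetis, M.~Yannakakis. The complexity of probabilistic verification. \emph{J.~ACM} 42, 1995.
\bibitem{DDGRT} A.~Degorre, L.~Doyen, R.~Gentilini, J.-F.~Raskin, S.~Toru\'nczyk. Energy and mean-payoff games with imperfect information. CSL 2010.
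\bibitem{HPPR} P.~Hunter, A.~Pauly, G.~A.~P\'erez, J.-F.~Raskin. Mean-payoff games with partial observation. arXiv:1309.5462.
\bibitem{KS} N.~N.~Krasovskii, A.~I.~Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{KM} D.~Kuperberg, A.~Majumdar. Width of non-deterministic automata. STACS 2018.
\bibitem{LL} T.~M.~Liggett, S.~A.~Lippman. Stochastic games with perfect information and time average payoff. \emph{SIAM Review} 11, 1969.
\bibitem{MHC} O.~Madani, S.~Hanks, A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artif. Intell.} 147, 2003.
\bibitem{MO} J.~Michaliszyn, J.~Otop. Non-deterministic weighted automata evaluated over Markov chains. \emph{J.~Comput. Syst. Sci.}, doi:10.1016/j.jcss.2019.10.001.
\bibitem{MH} S.~Miyano, T.~Hayashi. Alternating finite automata on $\omega$-words. \emph{Theor. Comput. Sci.} 32, 1984.
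\bibitem{Morris} R.~Morris. Counting large numbers of events in small registers. \emph{Commun. ACM} 21, 1978.
\bibitem{OAI} OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math, October 2026.
\bibitem{Put} M.~L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{Reif} J.~H.~Reif. The complexity of two-player games of incomplete information. \emph{J.~Comput. Syst. Sci.} 29, 1984.
\end{thebibliography}

\end{document}
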